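\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rP}{{\rm P}}
\newcommand{\rQ}{{\rm Q}}
\newcommand{\rR}{{\rm R}}
\newcommand{\n}{^{(n)}}
\newcommand{\ta}{\vartheta^{(1)}}
\newcommand{\tb}{\vartheta^{(2)}}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bz}{{\boldsymbol 0}}
\newcommand{\re}{\operatorname{Re}}

\title{An elementary proof of the optimality of the cosine tests\\ of independence for circular data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the cosine tests of independence of Garc\'ia-Portugu\'es, Lafaye de Micheaux, Meintanis, and Verdebout are locally and asymptotically maximin against bivariate cosine von Mises alternatives. The proof rests on (\textit{i}) reading the test statistic as the real part of a sample covariance and (\textit{ii}) noting that the leading term of the statistic generates, at each sample size, a one-parameter exponential subfamily of the model. The maximin bound then reduces to a pointwise inequality for the hyperbolic cosine. Local asymptotic normality, information matrices, and limit experiments are not needed. Vanishing concentrations are covered, and the effect of estimating the locations is settled in a few lines.
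\end{abstract}

\section{Introduction}
\label{sec:intro}

This note aims to prove by elementary means the optimality of two tests of independence on the torus. The data are $n$ independent copies $(\ta_i,\tb_i)$ of a pair of angles $(\ta,\tb)$ with values in $\T:=[-\pi,\pi)$, and the null hypothesis ${\cal H}_0$ is that the two angles are independent.

Procedures for this problem range from the omnibus test of \citet{Rothman1971} and the correlation coefficient of \citet{Jupp1980} to the recent serial tests of \citet{Lopez2026}. \citet{GLMV}, henceforth GLMV, built a family of tests from trigonometric moments. Their main theorem, Proposition~2 of that paper, states that two of these nonparametric tests are locally and asymptotically maximin within the cosine model of \citet{Mardia2007}. It is accompanied by a null limit law (their Proposition~1) and by a result on centring the sample (their Proposition~3). Our numbering of, and comments on, their results refer to the 2021 preprint.

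The only proof of the theorem known to us is the original one, which goes through Le Cam's theory. It obtains local asymptotic normality from the $L_2$-differentiability of exponential families \citep{Liese2008}, computes a $3\times3$ information matrix, projects out the nuisance scores, and matches the result with an expansion of the test statistic. The bound on the power of competing tests is then left to the general theory of efficient central sequences \citep[Section~5]{Ley2017}. That theory is developed by \citet{Choi1996} and extended to non-regular models by \citet{Lee2024}. For the asymptotic efficiency of one-sided conditional tests in exponential families, see \citet{Michel1979}.

The ideas that we combine are classical. Writing the empirical characteristic function contrast as a covariance of centred exponentials is a step in \citet[proof of Theorem~2]{Szekely2007}. Orthogonality to nuisance directions is the principle behind the tests of \citet{Neyman1959}. Reduction to a hardest one-dimensional submodel is due to \citet{Stein1956}, and its combination with the Neyman--Pearson lemma in \citet{Choi1996}, under local asymptotic normality, is the closest antecedent of our argument. Bounding a minimum power by the power against a mixture \citep[Chapter~8]{Lehmann2005}, the hyperbolic cosine produced by a symmetric two-point mixture, and the second-moment criterion for contiguity are all standard.

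Our contribution is to observe that, in the cosine model, the reduction can be carried out exactly at each $n$. With suitable mixing weights, the linearized cosine test \emph{is} a Neyman--Pearson test. Hence the likelihood of the sample is never expanded and nothing has to be transferred from a Gaussian limit experiment. The whole proof, including the power bound, uses only the law of large numbers, the central limit theorem for bounded variables, basic facts on weak convergence, and the Cauchy--Schwarz inequality. Section~\ref{sec:test} states the results and Appendix~\ref{sec:proofs} proves them. We do not revisit the omnibus test of GLMV, whose consistency already has a very short proof.

\section{The cosine test as a covariance test}
\label{sec:test}

\subsection{Construction and null asymptotic distribution}

Fix $(r_1,r_2)\in\R^2$ and put
\begin{align*}
X:=e^{\mathrm{i}r_1\ta},\quad Y:=e^{\mathrm{i}r_2\tb},\quad a:=\E[X],\quad b:=\E[Y].
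\end{align*}
Let $X_i$ and $Y_i$ be the values of $X$ and $Y$ at the $i$th observation, with sample means $\hat a$ and $\hat b$. The cosine statistic of GLMV is $D_c\n:=\re D\n$, where $D\n:=n^{-1}\sum_{i=1}^nX_iY_i-\hat a\hat b$. A sample covariance is unaffected by shifts of its arguments, so
\begin{align}\label{eq:cov}
\sqrt n\,D\n=n^{-1/2}\sum_{i=1}^n(X_i-a)(Y_i-b)-\sqrt n\,(\hat a-a)(\hat b-b).
\end{align}
This leads us to define
\begin{align*}
h:=\re\{(X-a)(Y-b)\},\quad S_n:=n^{-1/2}\sum_{i=1}^nh_i,\quad V:=\E[h^2],
\end{align*}
where $h_i$ is $h$ evaluated at the $i$th observation. The empirical counterpart of $V$ is
\begin{align}\label{eq:Vhat}
\hat V_n:=n^{-1}\sum_{i=1}^n\big[\re\{(X_i-\hat a)(Y_i-\hat b)\}\big]^2.
\end{align}
All limits are taken as $n\to\infty$.

\begin{proposition}\label{prop:null}
Under ${\cal H}_0$, we have $\sqrt n\,D\n=O_\rP(1)$, $\sqrt n\,D_c\n=S_n+o_\rP(1)$, and $\hat V_n=V+o_\rP(1)$. In particular, $\sqrt n\,D_c\n$ has the weak limit ${\cal N}(0,V)$.
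\end{proposition}

Let $\alpha\in(0,1)$ and let $z$ be the $(1-\alpha/2)$-quantile of ${\cal N}(0,1)$, so that $z^2=\chi^2_{1;1-\alpha}$. The cosine test is
\begin{align*}
\phi_c\n(r_1,r_2):=1_{\{|W_n|>z\}},\quad W_n:=\sqrt n\,D_c\n\big/\hat V_n^{1/2},
\end{align*}
with $W_n:=0$ if $\hat V_n$ is not positive. It has asymptotic level $\alpha$ under every null distribution with $V>0$. In Proposition~\ref{prop:opt} below, $\hat V_n$ may be \eqref{eq:Vhat} or any other estimator that is consistent for $V$ under the null.

One correction to the preprint is needed here. The variance displayed in its Proposition~1 equals $\E[\{h-\re(ab)\}^2]=V+\{\re(ab)\}^2$. Its proof does arrive at $V$, but a centring constant is lost in the final simplification. We studentize by the true asymptotic variance $V$, as is evidently intended. The larger value would give a conservative test whenever $\re(ab)\ne0$.

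\subsection{Local power and optimality in the cosine von Mises model}

For $\varepsilon\in\{-1,1\}$, the cosine model has densities on $\T^2$ proportional to
\begin{align}\label{eq:model}
\exp\big\{\kappa_1\cos\ta+\kappa_2\cos\tb+\kappa_3\cos(\ta+\varepsilon\tb)\big\},\quad \kappa_1,\kappa_2\ge0,\quad\kappa_3\in\R.
\end{align}
The interaction is called negative if $\varepsilon=1$ and positive if $\varepsilon=-1$. Independence corresponds to $\kappa_3=0$, which is tested against $\kappa_3\neq0$. We treat both interactions at once by taking $(r_1,r_2)=(1,\varepsilon)$.

We first spell out the optimality criterion. Fix $\kappa_1,\kappa_2\ge0$. For $\bk=(k_1,k_2,\tau)\in\R^3$, let $\rP_\bk\n$ be the law of the sample when the parameters in \eqref{eq:model} are
\begin{align*}
\big(\kappa_1+n^{-1/2}k_1,\ \kappa_2+n^{-1/2}k_2,\ n^{-1/2}\tau\big),
\end{align*}
and let $\E_\bk$ be the corresponding expectation. We call $\bk$ \emph{feasible} if the first two of these parameters are non-negative. Given $c>0$ and $M\ge2c$, the local null hypothesis and the local alternative at distance $c$ from it are
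\begin{align*}
N_n:=\{\text{feasible }\bk\in[-M,M]^3:\tau=0\},\quad A_n:=\{\text{feasible }\bk\in[-M,M]^3:|\tau|\ge c\}.
\end{align*}
The constant $M$ can be arbitrarily large and only expresses that the local parameters are bounded. A sequence of possibly randomized tests $\psi_n$ has \emph{local asymptotic level} $\alpha$ if
\begin{align}\label{eq:level}
\limsup_{n\to\infty}\sup_{\bk\in N_n}\E_\bk[\psi_n]\le\alpha.
\end{align}
It is \emph{locally and asymptotically maximin} if, for all $\kappa_1,\kappa_2,c$, and $M$, it satisfies \eqref{eq:level} and its smallest power over $A_n$ is asymptotically as large as that of any other sequence satisfying \eqref{eq:level}.

In this model, $a$, $b$, $h$, and $V$ are always those of the null law $\rP_\bz\n$. With $Z\sim{\cal N}(0,1)$, set
\begin{align*}
\beta(\tau):=\rP\big(|Z+\tau\sqrt V|>z\big).
\end{align*}
The next result is the theorem of GLMV, together with the value of the maximin power.

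\begin{proposition}\label{prop:opt}
Let $\varepsilon\in\{-1,1\}$, $\kappa_1,\kappa_2\ge0$, $c>0$, and $M\ge2c$, and write $\phi_n:=\phi_c\n(1,\varepsilon)$.
\begin{enumerate}
\item[(i)] For every bounded feasible sequence $\bk_n=(k_{1n},k_{2n},\tau_n)$, we have $\E_{\bk_n}[\phi_n]=\beta(\tau_n)+o(1)$. Consequently, $\phi_n$ satisfies \eqref{eq:level} and $\inf_{\bk\in A_n}\E_\bk[\phi_n]\to\beta(c)$.
\item[(ii)] Every sequence of tests $\psi_n$ satisfying \eqref{eq:level} has $\limsup_{n\to\infty}\inf_{\bk\in A_n}\E_\bk[\psi_n]\le\beta(c)$.
\end{enumerate}
Thus $\phi_c\n(1,1)$ is locally and asymptotically maximin under negative interaction, and so is $\phi_c\n(1,-1)$ under positive interaction.
\end{proposition}

The competitors in (\textit{ii}) include all tests of level $\alpha$ over the whole null hypothesis $\{\kappa_1\geq0,\kappa_2\ge0,\kappa_3=0\}$. In fact, the proof uses \eqref{eq:level} at a single point of $N_n$. This point is $\bk=\bz$ when $\kappa_1\kappa_2>0$, so in that case a pointwise asymptotic level is enough.

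One identity explains the result. Under $\rP_\bz\n$ both angles are symmetric about zero, so $a$ and $b$ are real and
\begin{align}\label{eq:key}
h=\cos(\ta+\varepsilon\tb)-b\cos\ta-a\cos\tb+ab.
\end{align}
Being the real part of a product of independent centred factors, $h$ is orthogonal to every function of a single angle. The limiting power therefore does not depend on $k_1$ and $k_2$. Being an affine combination of the three functions in the exponent of \eqref{eq:model}, $h$ also generates exponential tilts that belong to the model. These tilts are the least favourable alternatives.

Finally, the locations of the angles are usually unknown, and the test is applied to $\vartheta_i^{(j)}-\hat\mu^{(j)}$ rather than to $\vartheta_i^{(j)}-\mu^{(j)}$, $j=1,2$. These differences are taken in $\R$, a convention that is immaterial for integer $r_j$. GLMV justify the substitution under ${\cal H}_0$ for root-$n$ consistent estimators, by means of two lemmas of trigonometric expansions. The covariance form shows that consistency suffices.

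\begin{proposition}\label{prop:centre}
\leavevmode
\begin{enumerate}
\item[(i)] Let $(r_1,r_2)\in\R^2$. Assume ${\cal H}_0$ and $\hat\mu^{(j)}-\mu^{(j)}=o_\rP(1)$, $j=1,2$. Then centring at $\hat\mu^{(j)}$ instead of $\mu^{(j)}$ changes $\sqrt n\,D_c\n$ and \eqref{eq:Vhat} by $o_\rP(1)$.
\item[(ii)] Let $\kappa_1\kappa_2>0$, and compute $\phi_n$ with \eqref{eq:Vhat} after centring at the sample circular means. Then Proposition~\ref{prop:opt} remains true when the laws in both hypotheses are shifted by an unknown location ranging over any non-empty subset of $\T^2$.
\end{enumerate}
\end{proposition}

The condition $\kappa_1\kappa_2>0$ is what makes the population circular means well defined, as GLMV also require for this step.

\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
Under ${\cal H}_0$, the summands in \eqref{eq:cov} are independent, identically distributed, bounded, and centred. The last term of \eqref{eq:cov} is $O_\rP(n^{-1/2})$, since $\hat a-a$ and $\hat b-b$ are both $O_\rP(n^{-1/2})$. The claims on $D\n$ and $D_c\n$ now follow from the central limit theorem. Replacing $(\hat a,\hat b)$ by $(a,b)$ changes each summand of \eqref{eq:Vhat} by at most $16(|\hat a-a|+|\hat b-b|)$, so the law of large numbers gives $\hat V_n=V+o_\rP(1)$.
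\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
The null density is positive, so $|a|,|b|<1$. The continuous function $h$ equals $(1-a)(1-b)\neq0$ at the origin, and hence $V>0$. By Proposition~\ref{prop:null} and the consistency of $\hat V_n$,
\begin{align}\label{eq:equiv}
W_n=S_n/\sqrt V+o_\rP(1)\quad\text{under }\rP_\bz\n.
\end{align}
We compare both $\phi_n$ and its competitors with the linearized test $\phi_n^\circ:=1_{\{|S_n|>z\sqrt V\}}$.

\medskip
(\textit{i}) Let $g_n$ be the ratio of the densities of one observation under $\bk_n$ and under $\bz$. By \eqref{eq:model} and \eqref{eq:key},
\begin{align*}
\log g_n=n^{-1/2}(\tau_nh+\ell_n),\quad \ell_n:=(k_{1n}+\tau_nb)\cos\ta+(k_{2n}+\tau_na)\cos\tb+d_n,
\end{align*}
for some constant $d_n$. Since $\E_\bz[g_n]=1$, the continuous function $\log g_n$ vanishes somewhere, so $d_n$ is bounded. Thus $g_n=1+n^{-1/2}(\tau_nh+\ell_n)+O(n^{-1})$ uniformly on $\T^2$. Independence gives $\E_\bz[h\mid\ta]=\E_\bz[h\mid\tb]=0$, whence $\E_\bz[h]=\E_\bz[h\ell_n]=0$. It follows that
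\begin{align*}
\E_{\bk_n}[h]=\E_\bz[hg_n]=n^{-1/2}\tau_nV+O(n^{-1}),\quad \E_{\bk_n}[h^2]=\E_\bz[h^2g_n]=V+o(1).
\end{align*}
As $h$ is bounded, Lindeberg's central limit theorem shows that $S_n/\sqrt V-\tau_n\sqrt V$ converges weakly to ${\cal N}(0,1)$ under $\rP_{\bk_n}\n$.

Next, $\E_\bz[g_n^2]=1+\E_\bz[(g_n-1)^2]=1+O(n^{-1})$. For any events $B_n$, the Cauchy--Schwarz inequality therefore yields
\begin{align*}
\rP_{\bk_n}\n(B_n)^2\le\big(\E_\bz[g_n^2]\big)^n\,\rP_\bz\n(B_n)=O(1)\,\rP_\bz\n(B_n).
\end{align*}
So \eqref{eq:equiv} also holds under $\rP_{\bk_n}\n$, and $W_n-\tau_n\sqrt V$ has the same ${\cal N}(0,1)$ limit. Distribution functions converge uniformly when the limit is continuous, and we conclude that
\begin{align}\label{eq:power}
\E_{\bk_n}[\phi_n]=\beta(\tau_n)+o(1),\quad\E_{\bk_n}[\phi_n^\circ]=\beta(\tau_n)+o(1).
\end{align}
Since the sequence $\bk_n$ is arbitrary, \eqref{eq:power} is uniform over the feasible points of $[-M,M]^3$. The remaining claims of (\textit{i}) follow because $\beta(0)=\alpha$, $\beta$ is even and increasing in $|\tau|$, and $(0,0,c)\in A_n$.

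\medskip
(\textit{ii}) Let $\gamma:=0$ if $\kappa_1\kappa_2>0$ and $\gamma:=c$ otherwise. For $t\in\{-c,0,c\}$, set
\begin{align*}
\bk(t):=(\gamma-tb,\ \gamma-ta,\ t),\quad\rQ_t:=\rP_{\bk(t)}\n.
\end{align*}
For large $n$ these three points are feasible, with $\bk(0)\in N_n$ and $\bk(\pm c)\in A_n$. By \eqref{eq:model} and \eqref{eq:key}, $d\rQ_t/d\rQ_0$ is exactly a constant multiple of $e^{tS_n}$. The probability measure $\rR$ defined by
\begin{align*}
\frac{d\rR}{d\rQ_0}:=\frac{\cosh(cS_n)}{m_n},\quad m_n:=\E_{\rQ_0}[\cosh(cS_n)]\ge1,
\end{align*}
is therefore a convex combination of $\rQ_c$ and $\rQ_{-c}$. Whatever its weights are, \eqref{eq:power} gives $\E_\rR[\phi_n^\circ]\to\beta(c)$. It also gives $\E_{\rQ_0}[\phi_n^\circ]\to\alpha$.

Put $K:=\cosh(cz\sqrt V)$. The test $\phi_n^\circ$ equals one where $\cosh(cS_n)>K$ and zero elsewhere. Since $0\le\psi_n\le1$, at every sample point we have
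\begin{align*}
(\psi_n-\phi_n^\circ)\cosh(cS_n)\le K(\psi_n-\phi_n^\circ).
\end{align*}
Integrating with respect to $\rQ_0$ and dividing by $m_n$, we obtain
\begin{align*}
\inf_{\bk\in A_n}\E_\bk[\psi_n]\le\E_\rR[\psi_n]\le\E_\rR[\phi_n^\circ]+\frac{K}{m_n}\big(\E_{\rQ_0}[\psi_n]-\E_{\rQ_0}[\phi_n^\circ]\big).
\end{align*}
The difference in parentheses has a non-positive upper limit by \eqref{eq:level}, and $0<K/m_n\le K$. The upper limit of the right-hand side is thus at most $\beta(c)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:centre}]
(\textit{i}) Compute $X_i$, $Y_i$, and $D\n$ from the sample centred at $\mu^{(j)}$, and put $\delta_j:=\hat\mu^{(j)}-\mu^{(j)}$. Changing the centres multiplies every $X_i$ by $e^{-\mathrm{i}r_1\delta_1}$ and every $Y_i$ by $e^{-\mathrm{i}r_2\delta_2}$. Hence it multiplies $D\n$, and each product $(X_i-\hat a)(Y_i-\hat b)$, by
\begin{align*}
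\omega_n:=e^{-\mathrm{i}(r_1\delta_1+r_2\delta_2)}=1+o_\rP(1).
\end{align*}
The change in $\sqrt n\,D_c\n$ is at most $|\omega_n-1|\,|\sqrt n\,D\n|$, which is $o_\rP(1)$ by Proposition~\ref{prop:null}. The products have modulus at most $4$, so the change in \eqref{eq:Vhat} is at most $32|\omega_n-1|$.

\medskip
(\textit{ii}) The centred test is invariant under rotations of each angle, so its power can be computed at location zero. Under $\rP_\bz\n$ with $\kappa_1\kappa_2>0$, both $\E_\bz[e^{\mathrm{i}\ta}]$ and $\E_\bz[e^{\mathrm{i}\tb}]$ are real and positive. The sample circular means, which are the arguments of the corresponding sample averages, then tend to zero in probability. By (\textit{i}), the centred statistic satisfies \eqref{eq:equiv}, and this is the only property of $W_n$ used to prove Proposition~\ref{prop:opt}(\textit{i}). For the bound on a competitor, fix any one of the allowed locations, rotate it to zero, and apply Proposition~\ref{prop:opt}(\textit{ii}). Allowing further locations only strengthens the level constraint and lowers the infimum of the power.
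\end{proof}

\end{document}
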